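# The Vulnerability of Arbitrary Classifiers under Approximate Power-Law Neighborhood Growth

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amsaleg et al. showed that the perturbation needed to subvert a 1-NN classifier diminishes as the local intrinsic dimensionality (LID) grows, and conjectured the same trend for other classifiers. We prove a quantitative form of this conjecture for Euclidean distance, under a hypothesis on the probabilities of balls alone. Call a point regular if, at radii between $\eta r$ and $r/\eta$, the balls around it follow a power law of exponent $\ell$ up to a factor $e^{\eta\ell}$, and no ball with a nearby center exceeds that law by more than this factor. Take any distribution and any classifier with at most $k$ classes, where $\ln(k\ell)\le\ell/2$. Outside a set of probability at most $e^{-\eta\ell}$, every regular point can be moved into any class that holds at least a $1/k$ share of its $r$-neighborhood, without leaving the support of the data. The perturbation relative to $r$ is at most $\sqrt{(\ln k)/\ell}$, up to factors logarithmic in $\ell$, plus $O(\eta^{1/800})$. No manifold, density or concentration property is assumed, and the constants are absolute. The first term is optimal up to logarithmic factors, and the condition on nearby centers cannot be dropped.**

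## I. Introduction

Small changes to an input can alter the decision of a learned classifier [1]. Amsaleg et al. [2] related this effect to local intrinsic dimensionality. At a point of LID $\ell$, they showed that a relative perturbation of about $1-k^{-1/\ell}$ turns a $k$-nearest neighbor into a 1-nearest neighbor, in the sense of expected rank and in the limit of large samples. They asked whether a similar quantitative explanation exists for other classification models, and conjectured that the trend extends to deep networks and other classifiers of continuously distributed data.

The difficulty is that LID describes only the probabilities of balls, whereas a decision region can have any shape. The standard bounds for arbitrary classifiers therefore assume concentration of measure, or a model from which it is known to follow. Concentration is a statement about all subsets of the domain, and so is already close to the desired conclusion.

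This paper derives the required concentration from the probabilities of balls. The hypothesis is that, over a finite range of radii, the balls around the test point follow a power law and no ball with a nearby center is much heavier. Errors of a factor $e^{\eta\ell}$ are allowed. We show that typical neighborhoods of such points are close in Wasserstein distance to Gaussians on affine subspaces. For any classifier with at most $k$ classes, we deduce that each class holding at least a $1/k$ share of the neighborhood can be reached with a mean squared relative perturbation of

$$O\big(\theta\ln(1/\theta)+\eta^{1/400}\big),\qquad\text{provided that }\theta=\ln(k\ell)/\ell\le 1/2 .$$

To our knowledge, this is the first bound for arbitrary classifiers that follows from distance distributions alone. The tolerance $\eta$ needed for a given conclusion depends on neither the intrinsic nor the ambient dimension.

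Section II reviews earlier work and the tools that we need. Section III proves the main theorem. Section IV tests its rate and its hypothesis on two examples, and Section V discusses its scope.

## II. Background

### A. Adversarial perturbation

The analysis of [2] was developed further for retrieval in [3], and Furon [4] derived the distribution of the required perturbation under a statistical model. These results concern neighbor ranks.

For arbitrary classifiers, vulnerability has been proved for data on spheres [5], for smooth images of Gaussians [6], for concentrated metric probability spaces [7], under transportation inequalities [8], and for bounded densities on the cube [9]. Robust classifiers can exist when the classes are sufficiently localized and separated [10], and recent measurements indicate that image classes are more localized than concentration-based analyses usually assume [11]. Our last step uses a transportation inequality, as in [8]. The main work lies in showing that one can be applied.

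### B. Intrinsic dimensionality

Let $\mu$ be a Borel probability measure on $\mathbb R^D$. Write $B(x,\rho)$ for the closed Euclidean ball, and $F_x(\rho)=\mu(B(x,\rho))$ for the distribution function of distances from $x$.

*Definition 1 ([12]):* Where $F_x$ is positive and continuously differentiable, its *local intrinsic dimensionality* at distance $\rho$ is $\rho F_x'(\rho)/F_x(\rho)$.

The LID equals $\ell$ on an interval exactly when $F_x(\rho)$ is proportional to $\rho^\ell$ there. We use an approximate form of this property that needs no derivatives.

Deducing flatness from the masses of balls is a classical theme of geometric measure theory [13], [14]. Those theorems concern the limit of small radii, and require mass ratios that tend to 1 or stay within a dimension-dependent tolerance of 1. A recent quantitative theorem of Pigati [15] assumes flatness at infinity, and its constant depends on both dimensions. We allow mass ratios exponential in $\ell$. In exchange, we also bound balls centered off the support, and our conclusion holds in mean square.

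Our proof passes through two other notions of dimension: the rate-distortion dimension of Kawabata and Dembo [16], and the MMSE dimension of Wu and Verdú [17].

### C. Information and Gaussian noise

We write $|\cdot|$ for the Euclidean or Frobenius norm. For random vectors and matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the corresponding $L^2$ norm and inner product. Mutual information is denoted by $I$, relative entropy by $\mathrm{KL}$, and quadratic Wasserstein distance by $\mathcal W_2$. Projections are orthogonal, and $P^\perp=\mathrm{Id}-P$. We use the following standard facts.

**(F1)** If $\nu$ is concentrated on a set $E$, then $\mathrm{KL}(\nu\|\mu)\ge\int\varphi\,d\nu-\ln\int_Ee^\varphi d\mu$ for every $\varphi$ bounded on $E$. Also, $I(X;W)\le\mathbb E\,\mathrm{KL}(\mathrm{law}(W|X)\|\mu)$ for every probability measure $\mu$.

**(F2)** [18]–[20] Let $\zeta$ be a bounded random vector and $V$ a random variable. Let $U_s=s\zeta+\mathsf B_s$, where $\mathsf B$ is an independent Brownian motion, so that $U_s/s$ observes $\zeta$ in noise of variance $1/s$. Put $A_s=\mathrm{Cov}(\zeta|V,U_s)$. Then $A_s$ is the Jacobian of $\mathbb E[\zeta|V,U_s]$ with respect to $U_s$, and

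$$\frac{d}{ds}I(\zeta;U_s|V)=\frac12\,\mathbb E\operatorname{tr}A_s,\qquad \frac d{ds}\,\mathbb E\operatorname{tr}A_s=-\|A_s\|^2 .$$

In particular, $I(\zeta;U_s|V)\le s\|\zeta\|^2/2$. Moreover, $\zeta=\mathbb E[\zeta|V]+\int_0^\infty A_s\,d\tilde{\mathsf B}_s$, where the innovation process $\tilde{\mathsf B}$ is a Brownian motion in the filtration generated by $V$ and $U$, and is independent of $V$.

**(F3)** [21] If $\nu_0=\mathcal N(z,\sigma^2P)$ for a projection $P$, then $\mathcal W_2^2(\nu,\nu_0)\le2\sigma^2\mathrm{KL}(\nu\|\nu_0)$ for every $\nu$.

## III. Classifier perturbation theorem

Fix real numbers $\ell\ge2$, $0<\eta<1$ and $r>0$. The only assumption on the data is the following.

*Definition 2:* A point $x$ is *$(\ell,\eta)$-regular at radius $r$* if $F_x(r)>0$ and, for every $\rho\in[\eta r,r/\eta]$:

1) $F_x(\rho)\ge e^{-\eta\ell}(\rho/r)^\ell F_x(r)$;
2) $F_y(\rho)\le e^{\eta\ell}(\rho/r)^\ell F_x(r)$ for every $y\in B(x,r/\eta)$.

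A factor $e^{\eta\ell}$ in probability corresponds to a factor $e^\eta$ in radius. Condition 2 is a one-sided, finite-scale version of the comparison made in [2] between the distance distributions at a test point and at its perturbation.

Regular points need not lie on a manifold. For example, mix equally up to $e^{\eta\ell/4}$ uniform distributions on large congruent $\ell$-dimensional cubes, placed arbitrarily in $\mathbb R^D$. Reweight by any function with values in $[1,e^{\eta\ell/4}]$, and then displace each point by at most $\eta^2r/16$. Points that started far from the boundary of their cube are regular, even if the resulting support is finite.

*Definition 3:* Let $f$ be a Borel classifier on $\mathbb R^D$ with at most $k$ classes, and put $\mathcal A_c=f^{-1}(c)\cap\operatorname{supp}\mu$. A class $c$ is *present* at $x$ if $\mu(\mathcal A_c\cap B(x,r))\ge F_x(r)/k$. The *relative perturbation* at $x$ is

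$$\delta(x)\triangleq\max_{c\text{ present at }x}\operatorname{dist}(x,\mathcal A_c)/r .$$

Some class is always present, and $\delta(x)\le1$ when $F_x(r)>0$. If $r$ is the distance of expected rank $k$ in a sample of size $n$, so that $F_x(r)=k/n$, then the present classes are those expected to contain at least one sample point within distance $r$.

We bound $\delta$ in four steps. Regularity first yields information inequalities for neighbors. These force the optimal denoiser to be nearly unbiased, with the error expected in dimension $\ell$. Its Jacobian must then be close to a projection. On the range of that projection, the data are nearly Gaussian.

**Conventions.** The letter $C$ and the notation $O(\cdot)$ stand for absolute constants. In the lemmas, $\eta$ is smaller than a suitable absolute constant, and we rescale so that $r^2=\ell$. We put

$$\Lambda=r/\eta,\qquad \varepsilon=\eta^{1/32},\qquad\gamma=\varepsilon^{1/3},\qquad\omega=\gamma^{1/4}=\eta^{1/384}.$$

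A variance is *admissible* if it lies in $[\eta,1/\eta]$. We fix a bounded Borel set $\mathcal R$ of regular points on which $F_x(r)$ is bounded away from zero, with $\mu(\mathcal R)\ge e^{-2\eta\ell}$. The test point $X$ has law $\mu(\cdot|\mathcal R)$.

### A. Neighbors and information

Define

$$K_t(y,\rho)=\int_{B(y,\rho)}e^{-|w-y|^2/2t}d\mu(w),\qquad a(x)=F_x(r)\,\Gamma(1+\ell/2)\,(2/\ell)^{\ell/2},$$

$$R(t)=-\mathbb E\ln a(X)-\tfrac\ell2(1+\ln t).$$

*Lemma 1:* For $x\in\mathcal R$, $y\in B(x,\Lambda)$ and admissible $t$,

$$K_t(y,\Lambda)\le e^{2\eta\ell}a(x)t^{\ell/2},\qquad K_t(x,\Lambda/3)\ge e^{-C\eta\ell}a(x)t^{\ell/2}.$$

*Proof:* We have $K_t(y,\rho_0)=\int_0^\infty F_y(\min\{\rho,\rho_0\})(\rho/t)e^{-\rho^2/2t}d\rho$. If the first factor is replaced by $(\rho/r)^\ell F_x(r)$, the integral equals $a(x)t^{\ell/2}$, which is at least $F_x(r)(\eta/e)^{\ell/2}$.

On $[0,\eta r]$, both the power law and $e^{-\eta\ell}F_y$ are at most $\eta^\ell F_x(r)$. Relative to $a(x)t^{\ell/2}$, either one contributes at most $(\eta\ell/2)(e\eta)^{\ell/2}\le\eta$ there. Condition 2 now gives the upper bound.

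Under the normalized power-law integrand, $\rho^2$ has mean $(\ell+2)t$. By Markov's inequality, the range $\rho>\Lambda/3$ contributes a fraction at most $18\eta$. Condition 1 gives the lower bound. □

For admissible $t$, call a random point $W$ a *$t$-neighbor with excess $\kappa$* if $|W-X|\le\Lambda/3$ and

$$\mathbb E\,\mathrm{KL}(\mathrm{law}(W|X)\|\mu)\le R(t)+\tfrac12\big(\ell-\|X-W\|^2/t\big)+\kappa. \tag{1}$$

We always write $\xi=X-W$. The *kernel $t$-neighbor* has, given $X$, the density $e^{-|w-X|^2/2t}/K_t(X,\Lambda/3)$ with respect to $\mu$ on $B(X,\Lambda/3)$. By Lemma 1, it has excess $C\eta\ell$.

The next lemma begins with a rate-distortion bound of the kind used in [16]. Its second part applies from either end of a pair of neighbors.

*Lemma 2:* Let $\tau$ be admissible and let $U$ be any random variable. If $\hat X$ is a function of $U$ with $|X-\hat X|\le\Lambda$, then

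$$I(X;U)\ge R(\tau)+\tfrac12\big(\ell-\|X-\hat X\|^2/\tau\big)-4\eta\ell. \tag{2}$$

If $W$ is a $t$-neighbor with excess $\kappa$, and $V$ is either $X$ or $W$, then

$$2I(\xi;U|V)\ge\ell\ln\frac t\tau+\frac{\|\xi\|^2}t-\frac{\|\xi-\mathbb E[\xi|V,U]\|^2}\tau-2\kappa-8\eta\ell. \tag{3}$$

*Proof:* For any $y$ with $K_\tau(y,\Lambda)>0$, Lemma 1 bounds $1/a(x)$ by $e^{2\eta\ell}\tau^{\ell/2}/K_\tau(y,\Lambda)$ on $\mathcal R\cap B(y,\Lambda)$. Hence, for every $y$,

$$\int_{B(y,\Lambda)}\frac{e^{-|x-y|^2/2\tau}}{a(x)}\,d\mu(x|\mathcal R)\le e^{4\eta\ell}\tau^{\ell/2}.$$

Apply (F1) to the joint and product laws of $(X,U)$, with $\varphi=-|x-\hat X|^2/2\tau-\ln a(x)$. This gives (2).

For $V=W$, apply (2) to the observation $(W,U)$ with $\hat X=\mathbb E[X|W,U]$. Subtracting $I(X;W)$, which is bounded by (1), gives (3).

For $V=X$, put $\hat W=\mathbb E[W|X,U]$. Both $X$ and $W$ lie within $\Lambda$ of $\hat W$. By (F1) and Lemma 1,

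$$\mathbb E\,\mathrm{KL}(\mathrm{law}(W|X,U)\|\mu)\ge R(\tau)+\tfrac12\big(\ell-\|W-\hat W\|^2/\tau\big)-2\eta\ell.$$

The left side equals $I(W;U|X)$ plus the left side of (1), and (3) follows. □

Taking $\tau=t$ in (3) gives

$$\|\mathbb E[\xi|V,U]\|^2\le2t\big(I(\xi;U|V)+\kappa+4\eta\ell\big). \tag{4}$$

For a kernel neighbor with $2\eta\le t\le1/(2\eta)$, we also obtain

$$\|\mathbb E[\xi|X]\|^2\le C\eta\ell t,\qquad\|\xi\|^2=(1+O(\sqrt\eta))\,\ell t. \tag{5}$$

The first estimate is (4) with $U$ constant. For the second, take $U$ constant and $\tau=te^u$ in (3), which gives $(1-e^{-u})\|\xi\|^2/t\le(u+C\eta)\ell$. Then set $u=\pm\sqrt\eta$.

To confine the problem to the radii covered by Definition 2, we reveal one distant neighbor. Let $S$ be the kernel $T_0$-neighbor, where $T_0=\varepsilon^{-24}$. All other neighbors are drawn independently of $S$ given $X$, and all added noises are independent of these points.

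*Lemma 3:* Let $W$ be a $t$-neighbor with excess $\kappa$, where $t\le\varepsilon^{-8}$ and $\|\xi\|^2\le2\ell t$. Then $I(X;S|W)\le C\varepsilon^8\ell$, and for every random variable $U$,

$$\|\mathbb E[\xi|W,S,U]\|^2\le2t\big(I(X;U|W,S)+\kappa+C\varepsilon^8\ell\big). \tag{6}$$

*Proof:* Draw $X'$ afresh from the law of $X$ given $W$. Then $X',W,X,S$ form a Markov chain, so

$$I(X;S|W)=I(X;S)-I(W;S)\le I(X;S)-I(X';S).$$

Bound $I(X;S)$ by (1). Since $X'$ has the law of $X$ and $|X'-S|\le\Lambda$, we can bound $I(X';S)$ by (2). The difference is at most

$$\frac{\|X'-S\|^2-\|X-S\|^2}{2T_0}+C\eta\ell.$$

As $\|X'-S\|\le\|X-S\|+2\|\xi\|$, this is at most $C\ell\sqrt{t/T_0}+C\eta\ell\le C\varepsilon^8\ell$. Now (6) follows from (4) and the chain rule. □

### B. Intrinsic dimensionality and denoising

Let $N_\tau$ be a Brownian motion in $\mathbb R^D$. Define the observation, the optimal denoiser, its error and its bias by

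$$Y_\tau=(S,X+N_\tau),\quad m_\tau=\mathbb E[X|Y_\tau],\quad\Delta_\tau=m_\tau-X,\quad b_\tau=\mathbb E[\Delta_\tau|X,S].$$

Put $d(\tau)=\|\Delta_\tau\|^2/\tau$ and $\beta(\tau)=\|b_\tau\|^2/\tau$. The quantity $d(\tau)$ is a finite-scale MMSE dimension [17]. A kernel $t$-neighbor is independent of $Y_\tau$ given $X$, so (5) implies

$$|\langle\Delta_\tau,\xi\rangle|\le C\|\Delta_\tau\|\sqrt{\eta\ell t}. \tag{7}$$

We first show that the variance of the denoiser alone accounts for about $\ell$ dimensions.

*Lemma 4:* For $\varepsilon^4\le\tau\le\varepsilon^{-2}$,

$$d(\tau)-\beta(\tau)\ge\ell-C\varepsilon(\ell+d(\tau)).$$

In particular, $d(\tau)\ge(1-C\varepsilon)\ell$.

*Proof:* Let $W$ be the kernel $t$-neighbor with $t=\varepsilon^4\tau$, and put $V=(W,S)$. Let $U=X+N_\tau$, and let $U'$ be a second such observation with independent noise. Define

$$\hat\xi=\mathbb E[\xi|V,U],\qquad\hat\xi'=\mathbb E[\xi|V,U'],\qquad\bar\xi=\mathbb E[\hat\xi|X,V].$$

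Since $I(X;U|V)\le\|\xi\|^2/2\tau$, inequalities (5) and (6) give

$$\|\hat\xi\|^2\le(1+C\varepsilon^4)\,\varepsilon^4\ell t. \tag{8}$$

Likewise, $\|\mathbb E[\xi|V,U,U']\|^2\le C\varepsilon^4\ell t$.

We claim that $\bar\xi$ satisfies a much smaller bound. The pair $(U,U')$ is equivalent to one observation with noise variance $\tau/2$. By (F2) and the monotonicity of the estimation error,

$$I(X;U,U'|V)\ge\frac{\|\xi\|^2-\|\mathbb E[\xi|V,U,U']\|^2}{\tau}\ge\frac{\|\xi\|^2}\tau-C\varepsilon^8\ell.$$

Therefore

$$I(U;U'|V)=2I(X;U|V)-I(X;U,U'|V)\le C\varepsilon^8\ell.$$

Draw $X'$ afresh from the law of $X$ given $(V,U')$. Then $(X',V)$ has the law of $(X,V)$, and $I(X';U|V)\le I(U';U|V)$. Applying (6) to $X'$ gives $\|\mathbb E[X'-W|V,U]\|^2\le C\varepsilon^8\ell t$. Since $\hat\xi$ and $\hat\xi'$ are independent and identically distributed given $(X,V)$,

$$\|\bar\xi\|^2=\langle\hat\xi,\hat\xi'\rangle=\big\langle\hat\xi,\mathbb E[X'-W|V,U]\big\rangle\le C\varepsilon^6\ell t. \tag{9}$$

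The vector $\xi+\Delta_\tau=m_\tau-W$ is a function of $(V,U)$, and so is orthogonal to $\xi-\hat\xi$. Expanding this relation yields

$$\|\xi\|^2=\|\hat\xi\|^2-\langle\Delta_\tau,\xi\rangle+\langle b_\tau,\bar\xi\rangle+\langle\Delta_\tau-b_\tau,\hat\xi\rangle.$$

Here $\|b_\tau\|^2\le\|\Delta_\tau\|^2=\varepsilon^{-4}td$ and $\|\Delta_\tau-b_\tau\|^2=\varepsilon^{-4}t(d-\beta)$. Using (5) and (7)–(9), and dividing by $t\sqrt\ell$, we obtain

$$(1-C\varepsilon)\sqrt\ell\le C\varepsilon\sqrt d+(1+C\varepsilon)\sqrt{d-\beta}.$$

The lemma follows by rearranging and squaring. □

For the reverse inequality we combine two estimators linearly, as in the proof of the entropy power inequality by Verdú and Guo [22].

*Lemma 5:* For $\varepsilon\le T\le1/\varepsilon$,

$$|I(X;Y_T)-R(T)|\le C\gamma^2\ell,\qquad|d(T)-\ell|\le C\gamma\ell,\qquad\beta(T)\le C\gamma\ell.$$

*Proof:* We prove the first estimate on the larger range $\varepsilon\le T\le2/\varepsilon$. Let $W$ be the kernel $t$-neighbor with $t=\varepsilon T$. For $\varepsilon^2T\le\tau\le T$, put

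$$M(\tau)=\|\Delta_\tau\|^2,\qquad M_W(\tau)=\|X-\mathbb E[X|W,Y_\tau]\|^2,\qquad u=\frac\tau{t+\tau}.$$

The estimator $(1-u)m_\tau+uW$ has error $(1-u)\Delta_\tau-u\xi$. Lemma 4 and (7) give $M\ge(1-C\varepsilon)\ell\tau$ and $|\langle\Delta_\tau,\xi\rangle|\le\varepsilon M$. Hence

$$M-M_W\ge\big(u(2-u)-2u\varepsilon\big)M-u^2\|\xi\|^2\ge(1-C\varepsilon)\,u\ell\tau,$$

where we used $u(2-u)\tau-u^2t=u\tau$ and $ut\le\tau$. By the chain rule and (F2), the derivative of $I(X;W|Y_\tau)$ in $\tau$ is $(M-M_W)/2\tau^2$. As mutual information is nonnegative,

$$I(X;W|Y_T)\ge(1-C\varepsilon)\frac\ell2\int_{\varepsilon^2T}^T\frac{d\tau}{t+\tau}=(1-C\varepsilon)\frac\ell2\ln\frac1\varepsilon.$$

On the other hand, (1), (5), Lemma 3 and (F2) give

$$I(X;W,Y_T)=I(X;W)+I(X;S|W)+I(X;X+N_T|W,S)\le R(t)+C\varepsilon\ell.$$

Since $R(t)=R(T)+\frac\ell2\ln\frac1\varepsilon$, subtraction shows that $I(X;Y_T)\le R(T)+C\ell\varepsilon\ln(1/\varepsilon)\le R(T)+C\gamma^2\ell$.

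For the lower bound, let $g(\tau)=I(X;Y_\tau)-R(\tau)+4\eta\ell$. Both $X$ and $m_\tau$ lie in $B(S,\Lambda/3)$, so (2) applies. Together with (F2), it gives

$$g(\tau)\ge\tfrac12(\ell-d(\tau))=\tau g'(\tau)$$

for admissible $\tau$. Thus $g(\tau)/\tau$ is nonincreasing. Since $d(T_0)\le\|X-S\|^2/T_0\le2\ell$, we have $g(T_0)\ge-\ell$. It follows that $g(T)\ge-\ell T/T_0\ge-\varepsilon\ell$, which proves the first estimate.

Finally, let $T\le1/\varepsilon$. Since $M$ is nondecreasing, (F2) gives

$$\frac{\gamma\,d(T)}{2(1+\gamma)}\le I(X;Y_T)-I(X;Y_{(1+\gamma)T})\le\frac{\gamma\ell}2+C\gamma^2\ell.$$

Hence $d(T)\le(1+C\gamma)\ell$. Lemma 4 supplies the remaining bounds. □

### C. Flatness of neighborhoods

We next find a subspace of dimension about $\ell$ that contains nearly all of the denoising error.

*Lemma 6:* There are $T\in[1/\omega,2/\omega]$ and a projection $P$, determined by $Y_T$, such that

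$$\mathbb E\operatorname{rank}P\le(1+C\omega^2)\ell,\qquad\|P^\perp\Delta_T\|^2\le C\omega^2\ell T.$$

*Proof:* Put $Q_\tau=\mathrm{Cov}(X|Y_\tau)/\tau$ and $L_\tau=\mathbb E[Q_\tau|X,S]$. By (F2), $Q_\tau$ is the Jacobian of the denoiser, $\mathbb E\operatorname{tr}Q_\tau=d(\tau)$, and $\|Q_\tau\|^2=(\tau d(\tau))'$.

Given $(X,S)$, expand $\Delta_\tau/\sqrt\tau$ in Hermite polynomials of $G_\tau=N_\tau/\sqrt\tau$. The constant term is $b_\tau/\sqrt\tau$. By Gaussian integration by parts, the linear term is $L_\tau G_\tau$. If $h(\tau)$ is the squared $L^2$ norm of the remainder, then

$$d(\tau)=\beta(\tau)+\|L_\tau\|^2+h(\tau). \tag{10}$$

Let $T\in[1/\omega,2/\omega]$. The vectors $G_T$ and $G_{T/2}$ have correlation $\varrho=2^{-1/2}$, so inner products of terms of degree $j$ acquire a factor $\varrho^j$. Also, $m_{T/2}=\mathbb E[X|Y_{T/2},Y_T]$, so $\langle\Delta_T,\Delta_{T/2}\rangle=\|\Delta_{T/2}\|^2$. Consequently,

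$$\varrho\,d(T/2)\le\sqrt{\beta(T)\beta(T/2)}+\varrho\langle L_T,L_{T/2}\rangle+\tfrac12\varrho^2\big(h(T)+h(T/2)\big).$$

Polarizing the inner product and using (10) and Lemma 5, we get

$$\|L_T-L_{T/2}\|^2+(1-\varrho)\big(h(T)+h(T/2)\big)\le C\gamma\ell.$$

Thus $\|L_T\|^2$ and $\|L_{T/2}\|^2$ both equal $\ell+O(\gamma\ell)$.

Now $\|Q_\tau-L_\tau\|^2=(\tau d(\tau))'-\|L_\tau\|^2$. By Lemma 5, the derivative has average $\ell+O(\gamma\ell)$ over each of $[1/(2\omega),1/\omega]$ and $[1/\omega,2/\omega]$. We may therefore fix $T$ such that $\|Q_T-L_T\|^2+\|Q_{T/2}-L_{T/2}\|^2\le C\gamma\ell$. For this $T$,

$$\|Q_T-Q_{T/2}\|^2\le C\gamma\ell,\qquad\|Q_T\|^2=\ell+O(\gamma\ell). \tag{11}$$

It remains to control the large eigenvalues of $Q_T$. Passing from $Y_T$ to $Y_{T/2}$ amounts to making a second observation, with independent noise of variance $T$. Given $Y_T$, the best affine estimator from that observation has error covariance $TQ_T(\mathrm{Id}+Q_T)^{-1}$. Therefore

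$$\mathbb E[Q_{T/2}|Y_T]\preceq2Q_T(\mathrm{Id}+Q_T)^{-1}.$$

If $v$ is a unit eigenvector of $Q_T$ with eigenvalue $q>1$, it follows that

$$v^{\top}\big(Q_T-\mathbb E[Q_{T/2}|Y_T]\big)v\ge q-\frac{2q}{1+q}\ge\frac{q-1}2.$$

Summing squares over the eigenvalues and using (11) gives $\mathbb E\sum(q-1)_+^2\le C\gamma\ell$. By Cauchy–Schwarz, $\mathbb E\sum q(q-1)_+\le C\sqrt\gamma\,\ell$. Hence

$$\mathbb E\sum q(1-q)_+=d(T)-\|Q_T\|^2+\mathbb E\sum q(q-1)_+\le C\omega^2\ell.$$

Let $P$ project onto the eigenspaces with $q\ge1/2$. Both $\operatorname{tr}(P^\perp Q_T)$ and $\operatorname{rank}P-\operatorname{tr}Q_T$ are at most $2\sum q(1-q)_+$. Taking expectations completes the proof. □

The last lemma converts a subspace and a rate-distortion bound into a Gaussian approximation. The coupling is a martingale embedding of the kind used by Eldan, Mikulincer and Zhai [23].

*Lemma 7:* In the setting of (F2), let $P$ be a projection determined by $V$, and let $\lambda\ge0$ and $s_1\ge2$. Suppose that $\mathbb E\operatorname{rank}P\le\ell+\lambda$, $\|P^\perp\zeta\|^2\le\lambda$ and $\|\zeta\|^2\le2\ell$. Suppose also that for $0<s\le s_1-1$,

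$$2I(\zeta;U_s|V)\ge\ell\ln(1+s)+\|\zeta\|^2-(1+s)\,\mathbb E\operatorname{tr}A_s-\lambda. \tag{12}$$

Then there is a vector $Z$, determined by $(\zeta,V,\mathsf B)$ and with law $\mathcal N(0,P)$ given $V$, such that

$$\|\zeta-Z\|^2\le C(\lambda\ln s_1+\ell/s_1).$$

*Proof:* Put $v=\|\zeta\|^2$. Apply (F1) to $U_s/\sqrt s$, conditionally on $V$, with reference measure $\mathcal N(0,\mathrm{Id}+sP)$. This gives

$$\begin{aligned}2I(\zeta;U_s|V)&\le\Big(\ln(1+s)-\frac s{1+s}\Big)\mathbb E\operatorname{rank}P+\frac{s\|P\zeta\|^2}{1+s}+s\|P^\perp\zeta\|^2\\&\le\ell\ln(1+s)+\frac{s(v-\ell)}{1+s}+2s\lambda.\end{aligned}$$

Combining this with (12), and noting that $\mathbb E\operatorname{tr}(P^\perp A_s)\le\lambda$, we obtain for $s\le s_1-1$

$$\mathbb E\operatorname{tr}(PA_s)\ge\frac\ell{1+s}+\frac{v-\ell}{(1+s)^2}-3\lambda.$$

The vector $Z=P\int_0^\infty(1+s)^{-1}d\tilde{\mathsf B}_s$ has the required conditional law. By the Itô isometry and the nonnegativity of $\operatorname{tr}(PA_s)$,

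$$\|\zeta-Z\|^2\le v+\ell+\lambda-2\int_0^{s_1-1}\frac{\mathbb E\operatorname{tr}(PA_s)}{1+s}\,ds\le\lambda+\frac{2\ell}{s_1}+\frac{v-\ell}{s_1^2}+6\lambda\ln s_1.\quad\square$$

### D. Effects of perturbation

We can now prove the main result. Its statement does not use the conventions adopted for the lemmas.

*Theorem 8:* There is an absolute constant $C$ with the following property. Let $\ell\ge2$, $0<\eta<1$ and $r>0$. Let $k$ be a positive integer with $\theta\triangleq\ln(k\ell)/\ell\le1/2$, and put

$$\Psi=\theta\ln(1/\theta)+\eta^{1/400}.$$

Let $\mu$ be any Borel probability measure on any $\mathbb R^D$, and let $f$ be any Borel classifier with at most $k$ classes. Then:

1) If $\mathcal R$ is a Borel set of points that are $(\ell,\eta)$-regular at radius $r$, with $\mu(\mathcal R)\ge e^{-\eta\ell}$, and if $X\sim\mu(\cdot|\mathcal R)$, then
$$\mathbb E\,\delta(X)^2\le C\Psi.$$
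2) The regular points at which $\delta(x)^2>C\Psi$ have total probability less than $e^{-\eta\ell}$.
3) For $X$ as in part 1, with the minimum taken over projections,
$$\mathbb E\min_P\mathcal W_2^2\Big(\mu(\cdot|B(X,r)),\ \mathcal N\big(X,\tfrac{r^2}\ell P\big)\Big)\le C\Psi r^2.$$

*Proof:* Part 2 follows from part 1, since otherwise the exceptional set itself could be taken as $\mathcal R$.

The quantities averaged in parts 1 and 3 are at most $1$ and $r^2$, respectively. We may therefore assume that $\eta$ is small. By exhausting $\mathcal R$ with bounded sets on which $F_x(r)$ is bounded away from zero, we may adopt all of the conventions above. Take $T$ and $P$ from Lemma 6, and write $Y=Y_T$ and $m=m_T$. Note that $\omega\ln(1/\omega)\le C\Psi$.

*The target lies near the subspace.* Let $c=c(X)$ be the first class that attains the maximum in Definition 3. Draw $W$ from $\mu$ conditioned on $\mathcal A_c\cap B(X,r)$, independently of $Y$ given $X$. Then $|\xi|^2\le\ell$. By Stirling's formula,

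$$\mathbb E\,\mathrm{KL}(\mathrm{law}(W|X)\|\mu)\le\mathbb E\ln\frac k{F_X(r)}\le R(1)+C\ln(k\ell).$$

Thus $W$ is a $1$-neighbor with excess $C\theta\ell$.

Write $\xi=(X-\mathbb E[X|W,Y])+\mathbb E[\xi|W,Y]$. Since $P$ is determined by $Y$, revealing $W$ cannot increase the mean squared error in estimating $P^\perp X$. By Lemma 6, (6), and the bound $I(X;X+N_T|W,S)\le\ell/2T$,

$$\|P^\perp\xi\|^2\le2\|P^\perp\Delta_T\|^2+2\|\mathbb E[\xi|W,Y]\|^2\le C(\theta+\omega)\ell.$$

*The step to the target is nearly Gaussian.* Apply Lemma 7 with

$$\zeta=W-X,\quad V=(X,Y),\quad\lambda=C(\theta+\omega)\ell,\quad s_1=1/\max\{\theta,\omega\}.$$

Because $W$ is independent of $Y$ given $X$, hypothesis (12) follows from (3), conditioned on $X$, with $t=1$ and $\tau=1/(1+s)$. We obtain $Z$, with law $\mathcal N(0,P)$ given $(X,Y)$, such that

$$\|W-X-Z\|^2\le C\Psi\ell. \tag{13}$$

For a constant classifier, this proves part 3.

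*The test point is nearly Gaussian.* Apply Lemma 7 again, using a new Brownian motion, with

$$\zeta=(X-m)/\sqrt T,\quad V=Y,\quad\lambda=C\omega^2\ell,\quad s_1=\omega^{-2}.$$

To verify (12), apply (2) to the observation $(Y,U_s)$ with $\tau=T/(1+s)$. Then subtract $I(X;Y)\le R(T)+C\gamma^2\ell$, and use $\|\zeta\|^2=d(T)\le\ell+C\gamma\ell$. After rescaling, we obtain $Z_0$, with law $\mathcal N(0,TP)$ given $Y$, such that

$$\|X-m-Z_0\|^2\le CT\omega^2\ell\ln(1/\omega)\le C\Psi\ell. \tag{14}$$

The vector $Z_0$ depends only on $(X,Y)$ and the new Brownian motion. It is therefore independent of $Z$ given $Y$.

*Exchanging the test point and the target.* Put $\alpha=\sqrt{1-1/T}$ and $Z_1=\alpha Z_0+Z$. Since $(1-\alpha)^2\|Z_0\|^2\le2\ell/T$, estimates (13) and (14) give

$$\|W-m-Z_1\|^2\le C\Psi\ell. \tag{15}$$

Given $Y$, the vectors $Z_0$ and $Z_1$ are jointly Gaussian, each with covariance $TP$, and with cross-covariance $\alpha TP$. Given also their sum $\Sigma$, they have the same law

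$$\nu=\mathcal N(\Sigma/2,\sigma^2P),\qquad\sigma^2=T(1-\alpha)/2\le1/2.$$

For $i=0,1$, let $\nu_i$ be the law of $Z_i$ given $(Y,\Sigma,c)$. By (F3),

$$\mathbb E\,\mathcal W_2^2(\nu_i,\nu)\le\mathbb E\,\mathrm{KL}(\nu_i\|\nu)=I(Z_i;c|Y,\Sigma)\le\ln k.$$

The function $\varphi(z)=\operatorname{dist}(m+z,\mathcal A_c)$ is 1-Lipschitz and is determined by $(Y,c)$. Hence $\|\varphi(Z_0)\|\le\|\varphi(Z_1)\|+2\sqrt{\ln k}$. Since $W\in\mathcal A_c$, we conclude from (14) and (15) that

$$\|\operatorname{dist}(X,\mathcal A_c)\|\le\|X-m-Z_0\|+2\sqrt{\ln k}+\|W-m-Z_1\|\le C\sqrt{\Psi\ell}.$$

Dividing by $r=\sqrt\ell$ proves part 1. □

For continuously distributed data, the setting of the conjecture in [2], regularity holds automatically in the limit of small radii.

*Corollary 9:* Suppose that $\mu$ has a density with respect to volume on an embedded $C^1$ submanifold of dimension $\ell\ge2$, possibly $\mathbb R^D$ itself. If $\theta\le1/2$ and $X\sim\mu$, then

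$$\limsup_{r\to0}\ \sup_f\ \mathbb E\,\delta(X)^2\le C\theta\ln(1/\theta),$$

where the supremum is over Borel classifiers with at most $k$ classes.

*Proof:* Let $x$ be a Lebesgue point of positive density. The measures $\mu(x+r\,\cdot)/F_x(r)$ converge vaguely to volume on the tangent space, normalized to give the unit ball mass 1. The limit satisfies both conditions of Definition 2 without the factors $e^{\pm\eta\ell}$. For fixed $\eta$, the rescaled centers and radii range over a compact set, so $x$ is regular at all sufficiently small $r$. The probability of the regular set thus tends to 1. Apply Theorem 8 there, use $\delta\le1$ elsewhere, and let $\eta\to0$. □

## IV. Sharpness of the theorem

### A. The rate

The rate of [2] is about $(\ln k)/\ell$. For arbitrary classifiers, its square root is the best possible.

*Proposition 10:* There are absolute constants $c_0>0$ and $k_0$ such that the following holds for all $\eta$ and all integers $\ell,k$ with $k_0\le k\le e^\ell$. There are a two-class classifier and a distribution, whose regular set $\mathcal R$ has probability at least $e^{-\eta\ell}$, for which $\mathbb E[\delta(X)^2|X\in\mathcal R]\ge c_0(\ln k)/\ell$.

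*Proof:* Take $r=1$, and let $\mu$ be uniform on a sufficiently large cube in $\mathbb R^\ell$. All points farther than $1/\eta$ from the boundary are regular. Assign alternating labels to parallel slabs of width $w=\sqrt{(\ln k)/(8\ell)}$.

A coordinate of a uniform point of the unit ball has density at least $\sqrt\ell\,(1-u^2)^{\ell/2}/C$ at $u$. On $|u|\le2w$ this is at least $\sqrt{\ell/k}/C$. A slab adjacent to that of $x$ therefore holds a share of $B(x,1)$ of at least $\sqrt{(\ln k)/k}/C$, which exceeds $1/k$ for large $k_0$. The opposite class is thus present. About half of the points lie at distance at least $w/4$ from it. □

The first term of $\Psi$ is therefore optimal up to a factor $O(\ln^2\ell)$.

### B. The hypothesis

Distance distributions measured only from data points do not suffice, however large the LID.

*Proposition 11:* Suppose that $\eta\ell\ge\ln2$. There is a distribution for which every support point satisfies Definition 2 with $y$ restricted to the support, and a two-class classifier for which $\delta=1$ throughout the support, with $k=2$. No perturbation shorter than $r/2$ changes the class of a support point, even if it leaves the support.

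*Proof:* Put $\rho_i=2^{-i/\ell}$, and choose $j$ with $2^{(j-1)/\ell}\ge1/\eta$. Assign orthonormal vectors $v_p$ to the nonempty binary strings $p$ of length at most $2j$. Map a string $z$ of length $2j$ to $\sum_{i=1}^{2j}w_iv_{z_1\cdots z_i}$, where $2w_i^2=\rho_{i-1}^2-\rho_i^2$ for $i<2j$, and $2w_{2j}^2=\rho_{2j-1}^2$. Two distinct strings whose longest common prefix has length $i$ are then at distance $\rho_i$.

Let $\mu$ be uniform on these points, and let $r=\rho_j$. At every support point, $F_x(r)=r^\ell$, and $\rho^\ell/2\le F_x(\rho)\le\rho^\ell$ for $\rho\in[\eta r,r/\eta]$. This gives the restricted form of Definition 2.

Label each support point by $z_{j+1}$, and every other point by a nearest support point. Each class holds half of every ball $B(x,r)$ centered on the support. Support points with different labels are at distance at least $r$, which proves both claims. □

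## V. Conclusion

We have shown that approximate power-law growth of neighborhoods, together with an upper bound on balls with nearby centers, limits the robustness of any classifier with subexponentially many classes. When the intrinsic dimensionality is high and the tolerance is small, a typical regular point is much closer to every class present in its neighborhood than the radius of that neighborhood. This establishes a Euclidean form of the conjecture in [2], at finite scale and in any ambient dimension. The perturbed points lie in the support of the data, so a defense that only rejects inputs outside the support does not exclude them.

The result has definite limits. It concerns changes of prediction to classes already present nearby, and says nothing about a point whose whole neighborhood receives its own label. It shows that the perturbations exist, but does not give an efficient way to find them. The exponent of $\eta$ has not been optimized, and is too small to yield useful numerical bounds on real data sets. Determining the best exponent, and extending the theorem to other similarity measures, are natural next questions.
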